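# Prior-Free Graph Diffusion History Reconstruction via Snapshot Risk Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

To reconstruct an SI or SIR diffusion from a few snapshots, current methods rely on a prior for the sources or on complete histories for training. We show when neither is needed. Our method, PRISM, has two stages: (i) it estimates the diffusion parameters from two snapshots, and (ii) it estimates the loss of each candidate reconstruction rule on the hidden history and selects the best rule.

Consider one cascade with *arbitrary* sources on an $n$-node graph of bounded degree $\Delta$, with a fixed timespan and unknown rates in a known compact range. PRISM competes with the best rule in any finite class of local rules, even if that rule is chosen using the true history. For SIR, if time 0 is not scored, the regret is $\tilde O(n^{-1/2})$ at every infection rate. For SI and SIR with all times scored, the regret is polynomially small whenever $p:=1-(1-\beta^{\mathtt I})^{\Delta-1}<1/2$, where $\beta^{\mathtt I}$ is the infection rate. The constant $1/2$ cannot be raised: on unions of paths with $p>1/2$, every method can be forced to have regret $\Omega(1/\log n)$.

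With independent cascades, known rates and $p$ bounded below $1/2$, we also compete with nonlocal rules, using a number of cascades that does not depend on the graph. This number is doubly exponential in the first observation time, and we prove that this growth is necessary. All proofs are in Appendix A.

**Keywords:** Graph Diffusion, History Reconstruction, Empirical Bayes, Unbiased Risk Estimation

## 1 Introduction

Epidemics, rumors and failures are usually noticed after they have spread for some time. Diffusion history reconstruction asks when each node changed state, given a few snapshots. DITTO [13] and its multi-snapshot successor HERMES [21] answer with posterior expected hitting times.

A posterior needs a prior. Both methods take a rough source count as input and treat all placements of the sources alike. Real sources may be clustered, correlated with the graph, or placed strategically. Supervised imputers [5] could learn such structure, but only from complete histories, which are rarely available. Training them on simulations brings the prior back. We therefore ask: **can snapshots alone do as well as training on the true history?**

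There are three obstacles. **(i) No labels:** the period before the first snapshot is never observed, so it cannot be used for validation. **(ii) Interacting noise:** unbiased risk estimates [18, 19] work by inverting a noise channel. Here the noise at a node depends on the hidden states of its neighbors, so the inverse may involve the whole graph. **(iii) Unknown rates:** the channel must be estimated from the same cascade.

We address these obstacles with *PRIor-free Snapshot risk Minimization* (PRISM). Its main tool is an exact inversion formula for one infection step, written as a signed sum over acyclic sets of arcs. The terms decay exponentially in their size when $p<1/2$. Here $p$ is the one-step infection probability of a node with $\Delta-1$ infected neighbors.

**Main contributions.**

- **Backward identity.** For $p<1/2$, the correlation of a past state with any bounded function of a later snapshot can be approximated through local edits of that snapshot. The coefficients do not depend on the sources (Theorem 4.3).
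- **Reconstruction without a prior.** For bounded degree and fixed timespan, two snapshots of one cascade suffice to compete with the best local rule in hindsight, with rates unknown in a compact range. This holds for $p<1/2$, and for SIR at all infection rates if time 0 is not scored (Theorem 4.4).
- **Learning without histories.** For known rates and $p<1/2$, snapshots of independent cascades suffice to learn any finite class of rules, local or not (Theorem 4.5).
- **Lower bounds.** Polynomial rates fail on paths once $p>1/2$ (Theorem 5.1). The doubly exponential cost of looking further back is necessary (Theorem 5.2).

## 2 Problem Definition

### 2.1 Preliminaries

**Diffusion on graphs.** Let $(\mathcal V,\mathcal E)$ be an undirected graph with $n\ge2$ nodes and degrees at most $\Delta$, where $\Delta\ge2$. States are ordered as $\mathtt S<\mathtt I<\mathtt R$. A history is a sequence of snapshots $\mathbf Y=(\mathbf y_0,\dots,\mathbf y_T)$ with $\mathbf y_0\in\{\mathtt S,\mathtt I\}^{\mathcal V}$.

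**Diffusion models.** We use the model of [21], with rates $\boldsymbol\beta=(\beta^{\mathtt I},\beta^{\mathtt R})\in(0,1)\times[0,1)$. Each step has two substeps.

1. Each infected node infects each susceptible neighbor independently with probability $\beta^{\mathtt I}$.
2. Each infected node, including a newly infected one, recovers independently with probability $\beta^{\mathtt R}$.

SI is the case $\beta^{\mathtt R}=0$. Let $P^{\mathtt I}$ and $P^{\mathtt R}$ be the transition operators of the substeps, acting on functions of a snapshot. Put $P:=P^{\mathtt I}P^{\mathtt R}$ and
$$q:=1-\beta^{\mathtt I},\qquad b:=\beta^{\mathtt I}/q,\qquad p:=1-q^{\Delta-1}.$$
A *frontier node* is a susceptible node with an infected neighbor. Let $F_t$ and $n_t^{\mathtt I}$ count the frontier nodes and the infected nodes at time $t$.

### 2.2 Problem Statement

We observe the snapshots $\mathbf Y_{\rm obs}$ at times $1\le t_1<\dots<t_K=T$ and write $\tau:=t_1$. A *rule* $f=(f_v)$ maps any $K$ snapshots to a prediction for each node. It is *$r$-local* if $f_v$ reads only states within distance $r$ of $v$. It may use the graph and node features freely. A message-passing graph neural network (GNN) of depth $r$ is an example.

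The loss is $L(f;\mathbf Y):=\frac1n\sum_vL_v(f;\mathbf Y)$, where
$$L_v(f;\mathbf Y):=\frac1{T+1}\sum_{t=0}^T\ell_t\big(f_v(\mathbf Y_{\rm obs}),y_{t,v}\big),\qquad|\ell_t|\le1.$$
This covers the fraction of wrongly reconstructed states. It also covers half the squared NRMSE of [21], which is the mean squared error of the infection and recovery hitting times divided by $2(T+1)^2$. Indeed, for a hitting time $h\in\{0,\dots,T+1\}$ and a prediction $a\in[0,T+1]$,
$$(a-h)^2=a^2+\sum_{t=0}^T(2t+1-2a)\,\mathbb I[t<h],$$
and $\mathbb I[t<h]$ is a function of the node's state at time $t$.

A loss *ignores time 0* if $\ell_0$ does not depend on the state. For NRMSE, this amounts to replacing $h$ by $\max\{h,1\}$.

**Problem 2.1 (prior-free history reconstruction).** ***Input:*** *(i) the graph; (ii) the observed snapshots and their times; (iii) a finite class $\mathcal F$ of rules, fixed in advance; (iv) a compact rectangle $\Theta\subset(0,1)\times[0,1)$ containing $\boldsymbol\beta$.* ***Output:*** *a rule $\hat f$ whose regret*
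$$L(\hat f;\mathbf Y)-\min_{f\in\mathcal F}L(f;\mathbf Y)$$
*is small for every $\mathbf y_0$.*

The benchmark knows the hidden history. For example, $\mathcal F$ may consist of all isomorphism-invariant functions of the observed radius-$r$ neighborhood that output integer hitting times. The size of this class does not depend on $n$. It contains every depth-$r$ message-passing GNN on the observed states with rounded outputs, whatever its width and weights.

## 3 Diffusion Parameter Estimation via Moment Matching

Assume $K\ge2$ and put $\sigma:=t_2-\tau$. Let $Z^{\mathtt I}$ count the nodes in state $\mathtt I$ at both $\tau$ and $t_2$, and let $Z^{\mathtt S}$ count the susceptible nodes at $t_2$. Put $m(\boldsymbol\beta):=\mathbb E_{\boldsymbol\beta}[Z^{\mathtt S}\mid\mathbf y_\tau]$. On a grid of mesh at most $1/n$ in $\Theta$, choose
$$\hat\beta^{\mathtt R}\in\arg\min_\gamma\big|n^{\mathtt I}_\tau(1-\gamma)^\sigma-Z^{\mathtt I}\big|,\qquad\hat\beta^{\mathtt I}\in\arg\min_\beta\big|m(\beta,\hat\beta^{\mathtt R})-Z^{\mathtt S}\big|.\tag{1}$$

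A small cascade says little about the rates, but it also affects few nodes. The following bound expresses this balance.

**Proposition 3.1 (weighted parameter error).** *There is $C=C(\Delta,T,\Theta)$ such that, for every $\mathbf y_0$ and $\eta\in(0,1/2]$, with probability at least $1-\eta$,*
$$F_0\,|\hat\beta^{\mathtt I}-\beta^{\mathtt I}|+n_0^{\mathtt I}\,|\hat\beta^{\mathtt R}-\beta^{\mathtt R}|\le C\sqrt{n\log(1/\eta)}.$$

## 4 Risk-Based History Reconstruction

Sec. 4.1 reduces reconstruction to risk estimation. Secs. 4.2 and 4.3 construct two risk estimates. Secs. 4.4 and 4.5 give the guarantees and the running time.

### 4.1 Reduction to Risk Estimation

A *proxy* for $f$ at rates $\boldsymbol\beta$, with bias $\delta$ and bound $B$, is a family of functions $\psi_v$ of one snapshot such that $|\psi_v|\le B$ and
$$\big|\mathbb E_{\boldsymbol\beta}[\psi_v(\mathbf y_\tau)-L_v(f;\mathbf Y)\mid\mathbf y_0]\big|\le\delta\quad\text{for every }\mathbf y_0.$$

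**Algorithm 1 (PRISM).**

1. Compute $\hat{\boldsymbol\beta}$ by Eq. (1).
2. For each $f\in\mathcal F$, build a proxy at rates $\hat{\boldsymbol\beta}$ by Eq. (2) or Eq. (3) below.
3. Return the rule $\hat f$ that minimizes $\frac1n\sum_v\psi_v(\mathbf y_\tau)$.

### 4.2 An Exact Proxy for SIR

When $\beta^{\mathtt R}>0$, we use a martingale of the type introduced by Ball [1] and Picard and Lefèvre [11]. For $U\subseteq\mathcal V$, let $d(u)$ count the neighbors of $u$ in $U$, and define
$$M_U(\mathbf y):=\mathbb I[\mathbf y_U\equiv\mathtt S]\prod_{u:\,y_u=\mathtt I}q^{d(u)}\prod_{u:\,y_u=\mathtt R}\frac{1-(1-\beta^{\mathtt R})q^{d(u)}}{\beta^{\mathtt R}}.$$
Let $S_1$ be the set of susceptible nodes at time 1.

**Lemma 4.1 (conservation).** *If $\beta^{\mathtt R}>0$, then $\mathbb E[M_U(\mathbf y_\tau)\mid\mathbf y_0,S_1]=\mathbb I[U\subseteq S_1]$ for every $\tau\ge1$.*

Suppose that $f$ is $r$-local and the loss ignores time 0. Given $S_1$, the law of $(\mathbf y_1,\dots,\mathbf y_T)$ does not depend on $\mathbf y_0$. Hence $\mathbb E[L_v\mid\mathbf y_0,S_1]$ is a function of $S_1\cap W$, where $W$ is the ball of radius $r+T$ around $v$. Möbius inversion writes this function as $\sum_{U\subseteq W}c_U\mathbb I[U\subseteq S_1]$ with $|c_U|\le2^{|U|}$. Therefore
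$$\psi_v:=\sum_{U\subseteq W}c_UM_U\tag{2}$$
is a proxy with bias 0 and bound $(1+2(\beta^{\mathtt R})^{-\Delta})^{|W|}$. It reads only states within distance $r+T+1$ of $v$.

### 4.3 A Backward Identity Below the Threshold

Eq. (2) does not cover SI, time 0, or nonlocal rules. For these we invert the dynamics directly.

An *edit* is a triple $E=(U,\mathbf a,\mathbf a')$, where $\mathbf a\le\mathbf a'$ are state vectors on $U\subseteq\mathcal V$. Its *support* is $U$ and its *size* is $|U|$. It acts on functions by
$$(Eg)(\mathbf y):=\mathbb I[\mathbf y_U=\mathbf a]\;g(\mathbf y^{U\leftarrow\mathbf a'}),$$
where $\mathbf y^{U\leftarrow\mathbf a'}$ is $\mathbf y$ with its states on $U$ replaced by $\mathbf a'$. Indicator functions act by multiplication.

An *arc* is an oriented edge. For $W\subseteq\mathcal V$, let $\mathcal A(W)$ consist of the arc sets $H$, including the empty set, such that:

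- $H$ has no directed cycle, not even of length two;
- every tail of an arc of $H$ is reachable from $W$ along $H$.

Let $D(H)$ be the set of tails. The edit $E_H$ tests that $D(H)$ is susceptible and that all remaining heads and nodes of $W$ are infected. It then sets $D(H)$ to $\mathtt I$.

**Lemma 4.2 (acyclic inversion).** *On every graph and for every $\beta^{\mathtt I}\in(0,1)$,*
$$\mathbb I[\mathbf y_W\equiv\mathtt I]\,P^{\mathtt I}=P^{\mathtt I}G_W,\qquad\text{where }G_W:=\sum_{H\in\mathcal A(W)}(-1)^{|D(H)|}\,b^{|H|}E_H.$$

A tail outside $W$ cannot point back to the node from which it was reached. Its possible sets of outgoing arcs thus have total weight at most $(1+b)^{\Delta-1}-1=p/(1-p)$. This is less than 1 exactly when $p<1/2$. Alternating inversion with truncation gives the following theorem.

**Theorem 4.3 (backward identity).** *Let $p\le p_0<1/2$ and $\beta^{\mathtt R}\le\gamma_0<1$. There is $A=A(p_0,\gamma_0)>1$ with the following property. Take any graph, node $v$, state $a$, lag $j\ge1$ and $\delta\in(0,1/2]$, and put $k:=A^j\log(1/\delta)$. Then there is a combination $X_{v,a,j}=\sum_Ec_EE$ of edits supported within distance $k$ of $v$, with $\sum_E|c_E|\le e^k$, such that*
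$$\big\|\,\mathbb I[y_v=a]\,P^jg-P^jX_{v,a,j}\,g\,\big\|_\infty\le\delta\|g\|_\infty\quad\text{for every function }g.$$

The function $g$ may depend on the whole snapshot, so the theorem applies to any rule. Define
$$g_{v,t,a}(\mathbf y):=\mathbb E[\ell_t(f_v(\mathbf Y_{\rm obs}),a)\mid\mathbf y_\tau=\mathbf y]\quad(t<\tau),$$
$$g_{v,t}(\mathbf y):=\mathbb E[\ell_t(f_v(\mathbf Y_{\rm obs}),y_{t,v})\mid\mathbf y_\tau=\mathbf y]\quad(t\ge\tau).$$
Both are defined by running the process forward from $\mathbf y$, so neither involves a prior. By the Markov property and Theorem 4.3,
$$\psi_v:=\frac1{T+1}\Big(\sum_{t<\tau}\sum_aX_{v,a,\tau-t}\,g_{v,t,a}+\sum_{t\ge\tau}g_{v,t}\Big)\tag{3}$$
is a proxy with bias $3\delta$ and bound $3e^k$, where $k=A^\tau\log(1/\delta)$. If $f$ is $r$-local, then $\psi_v$ reads only states within distance $k+r+T$ of $v$.

**A formula for the posterior.** Let $\pi$ be the law of $\mathbf y_\tau$ under any prior, and let $t<\tau$. Taking the supremum over $g$ in Theorem 4.3 gives
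$$\mathbb E\,\Big|\Pr[y_{t,v}=a\mid\mathbf y_\tau]-\frac{(\pi X_{v,a,\tau-t})(\mathbf y_\tau)}{\pi(\mathbf y_\tau)}\Big|\le\delta.$$
Thus, for $p<1/2$, posterior marginals are approximated by fixed linear combinations of local likelihood ratios of the snapshot. This is an analogue of Tweedie's formula for graph diffusion.

### 4.4 Theoretical Guarantees

**Theorem 4.4 (one cascade, unknown rates).** *Fix $\Delta,T,r,\Theta$ and let $K\ge2$. Assume one of the following:*

*(a) $\beta^{\mathtt R}>0$ throughout $\Theta$, and the loss ignores time 0;*

*(b) $p<1/2$ throughout $\Theta$.*

*There are $C,\alpha>0$ depending only on $\Delta,T,r,\Theta$, with $\alpha=1/2$ in case (a), such that the following holds. For every graph of degree at most $\Delta$, every $\mathbf y_0$, every $\boldsymbol\beta\in\Theta$, every finite class $\mathcal F$ of $r$-local rules and every $\eta\in(0,1/2]$, with probability at least $1-\eta$, PRISM satisfies*
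$$L(\hat f;\mathbf Y)\le\min_{f\in\mathcal F}L(f;\mathbf Y)+C\Big(\frac{\log(n|\mathcal F|/\eta)}{n}\Big)^{\alpha}.$$

PRISM uses Eq. (2) in case (a). In case (b) it uses Eq. (3), with $\delta$ chosen in Appendix A.6.

**Theorem 4.5 (many cascades, arbitrary rules).** *Let the rates be known, with $p\le p_0<1/2$ and $\beta^{\mathtt R}\le\gamma_0<1$. There is $C=C(p_0,\gamma_0)$ such that the following holds for every graph, every unknown law of $\mathbf y_0$, every finite class $\mathcal F$ and all $\varepsilon,\eta\in(0,1/2]$. Given the snapshots $\mathbf y_\tau$ of*
$$N\ge(1/\varepsilon)^{C^\tau}\log(2|\mathcal F|/\eta)$$
*independent cascades, let $\hat f$ minimize the average of Eq. (3) over nodes and cascades, with $\delta=\varepsilon/12$. With probability at least $1-\eta$, the expected loss of $\hat f$ on a new cascade is within $\varepsilon$ of the best in $\mathcal F$.*

In particular, if $\mathcal F$ contains the Bayes rule of the true prior, then $\hat f$ is within $\varepsilon$ of the Bayes risk.

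### 4.5 Complexity Analysis

**Proposition 4.6 (time complexity).** *In the setting of Theorem 4.4, PRISM uses $|\mathcal F|\cdot\mathrm{poly}(n)$ arithmetic operations and rule evaluations.*

## 5 Lower Bounds

We answer two questions about the assumptions.

- **RQ1** (threshold): Can the constant $1/2$ be raised?
- **RQ2** (timespan): Must the number of cascades be doubly exponential in $\tau$?

In both results, an estimator knows the rates and has unlimited computation. It sees the snapshots of $N$ independent cascades and reconstructs the first one. Its *error* is $\mathbb E\frac1n\sum_v(\hat h_v-h_v)^2$, where $h_v$ is the first time that $v$ is not susceptible, capped at $T+1$.

### 5.1 Sharpness of the Threshold

**Theorem 5.1.** *Fix $\beta^{\mathtt I}>1/2$, any $\beta^{\mathtt R}\in[0,1)$, and observation times $\{1,2\}$. There is $c>0$ such that, for all large $n$ and $1\le N\le e^{cn}$, there are an $n$-node union of paths (so $p=\beta^{\mathtt I}$), priors $\mu_\pm$ and 1-local rules $f^\pm$ with these properties:*

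*(i) each $f^\pm$ has zero error under $\mu_\pm$;*

*(ii) every estimator has error at least $c/\log(nN)$ under one of the two priors.*

Hence the polynomial rates in Theorems 4.4(b) and 4.5 fail if $1/2$ is replaced by any larger constant. The theorem also shows that time 0 must be excluded in Theorem 4.4(a).

### 5.2 Effect of the Timespan

**Theorem 5.2.** *Fix $\rho\in(0,1/2)$ and let $T=\tau$ be large. There are an SI model on a complete graph with $p\le\rho$ and priors $\mu_\pm$ with the following property. If $N\le\exp(e^{\rho\tau/1000})$, then the error of every estimator exceeds the Bayes error by at least $1/300$ under one of the two priors.*

Conversely, apply Theorem 4.5 to the two Bayes rules with $\varepsilon$ and $\eta$ of order $\tau^{-2}$. It gives excess error below $1/300$ from $\exp(e^{O(\tau)})$ cascades. The worst-case sample complexity is therefore $\exp(e^{\Theta(\tau)})$.

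## 6 Related Work

**Inverse problems on diffusion.** Source localization [17] and likelihood-based history reconstruction [16] search for a plausible past. DITTO [13] introduced posterior expected hitting times as the target. HERMES [21], our starting point, extended it to several snapshots and proved that its proposal has the correct support. Göktürk [8] simplified that pipeline and kept the supplied source count. Belief propagation has been studied on random graphs under a known prior [3, 6]. To our knowledge, no earlier work bounds the regret of history reconstruction for arbitrary sources on general bounded-degree graphs.

**Learning without clean data.** Competing with an oracle by estimating its loss goes back to Robbins [14] and Stein [18]. The closest guarantee is that of the universal denoiser of Weissman et al. [19], for sliding-window rules and a known memoryless channel. It has been extended to channels whose noise has memory [7, 20]. Our reduction in Sec. 4.1 follows this line. The new part is the inversion of a channel whose noise is driven by the hidden signal along a graph, together with the limits of that inversion.

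**Techniques.** Lemma 4.1 adapts classical epidemic martingales [1, 11]. The cancellation in Lemma 4.2 is in the spirit of Cartier–Foata inversion [4] and the acyclic-subgraph formula for network reliability [15]. Theorem 5.2 uses graphical duality [9], and the duality between estimators and pairs of priors known from population recovery [12].

## 7 Conclusion & Discussion

On bounded-degree graphs with a fixed timespan, two snapshots can replace both a source prior and ground-truth training for local reconstruction. For SIR this holds at every infection rate from time 1 onward. For the complete SI or SIR history it holds at a polynomial rate when $p<1/2$, and this constant is the best possible.

The results have limitations. The constants grow rapidly with $\Delta$, $r$ and $T$, and we report no experiments. The sharpness of $1/2$ is witnessed by $\Delta=2$. We do not determine the threshold for each fixed $\Delta\ge3$, or the behavior at $p=1/2$. Finally, the output is guaranteed to be a feasible history only if the rules in $\mathcal F$ produce feasible histories.

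## References

[1] F. Ball. 1986. A unified approach to the distribution of total size and total area under the trajectory of infectives in epidemic models. *Adv. Appl. Probab.* 18.

[2] P. Borwein and T. Erdélyi. 1995. *Polynomials and Polynomial Inequalities.* Springer.

[3] A. Braunstein, L. Budzynski, and M. Mariani. 2023. Statistical mechanics of inference in epidemic spreading. arXiv:2304.06538.

[4] P. Cartier and D. Foata. 1969. *Problèmes combinatoires de commutation et réarrangements.* Springer.

[5] A. Cini, I. Marisca, and C. Alippi. 2021. Filling the g_ap_s: Multivariate time series imputation by graph neural networks. arXiv:2108.00298.

[6] D. Ghio, A. L. M. Aragon, I. Biazzo, and L. Zdeborová. 2023. Bayes-optimal inference for spreading processes on random networks. arXiv:2303.17704.

[7] C. D. Giurcăneanu and B. Yu. 2005. Efficient algorithms for discrete universal denoising for channels with memory. In *ISIT*.

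[8] G. Göktürk. 2026. Algorithmic simplification for million-vertex diffusion history reconstruction. arXiv:2608.28955.

[9] T. E. Harris. 1978. Additive set-valued Markov processes and graphical methods. *Ann. Probab.* 6.

[10] C. McDiarmid. 1989. On the method of bounded differences. In *Surveys in Combinatorics*.

[11] P. Picard and C. Lefèvre. 1990. A unified analysis of the final size and severity distribution in collective Reed–Frost epidemic processes. *Adv. Appl. Probab.* 22.

[12] Y. Polyanskiy, A. T. Suresh, and Y. Wu. 2017. Sample complexity of population recovery. In *COLT*.

[13] R. Qiu, D. Wang, L. Ying, H. V. Poor, Y. Zhang, and H. Tong. 2023. Reconstructing graph diffusion history from a single snapshot. In *KDD*.

[14] H. Robbins. 1951. Asymptotically subminimax solutions of compound statistical decision problems. In *Second Berkeley Symposium*.

[15] A. Satyanarayana and A. Prabhakar. 1978. New topological formula and rapid algorithm for reliability analysis of complex networks. *IEEE Trans. Reliab.* 27.

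[16] E. Sefer and C. Kingsford. 2016. Diffusion archeology for diffusion progression history reconstruction. *Knowl. Inf. Syst.* 49.

[17] D. Shah and T. Zaman. 2011. Rumors in a network: Who's the culprit? *IEEE Trans. Inf. Theory* 57.

[18] C. Stein. 1981. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

[19] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. Weinberger. 2005. Universal discrete denoising: Known channel. *IEEE Trans. Inf. Theory* 51.

[20] R. Zhang and T. Weissman. 2005. Discrete denoising for channels with memory. *Commun. Inf. Syst.* 5.

[21] Y. Zuo, R. Qiu, L. Chen, and H. Tong. 2026. Graph diffusion history reconstruction via feasibility-aware Markov chain Monte Carlo estimation. In *KDD*.

## A Theoretical Proofs

### A.1 Concentration and Sensitivity

**Lemma A.1.** *Run at most $T$ steps from a fixed snapshot with $F$ frontier nodes and $n^{\mathtt I}$ infected nodes. Let $\xi=\sum_v\xi_v$, where $|\xi_v|\le B$ and $\xi_v$ depends only on the history within distance $R$ of $v$. There is $C=C(\Delta,T)$ such that:*

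*(i) $\Pr[|\xi-\mathbb E\xi|>CB\Delta^R\sqrt{n\lambda}]\le2e^{-\lambda}$ for all $\lambda>0$;*

*(ii) $|\mathbb E_{\boldsymbol\beta}\xi-\mathbb E_{\tilde{\boldsymbol\beta}}\xi|\le CB\Delta^{2R}\big(F|\beta^{\mathtt I}-\tilde\beta^{\mathtt I}|+n^{\mathtt I}|\beta^{\mathtt R}-\tilde\beta^{\mathtt R}|\big)$.*

*Proof.* Drive the process by independent uniform variables, one for each arc and time and one for each node and time. Assign each arc variable to the head of the arc. Then $\xi_v$ depends only on variables assigned within distance $R+T$ of $v$. Changing the variables of one node changes $\xi$ by at most $c:=2B\Delta^{R+T+1}$. McDiarmid's inequality [10] gives $\Pr[|\xi-\mathbb E\xi|>s]\le2e^{-2s^2/(nc^2)}$, which proves (i).

For (ii), change one rate at a time and keep the uniform variables fixed. The value $\xi_v$ changes only if one of its $O(\Delta^R)$ variables lies between the two rates. If no frontier node lies within distance $R+T$ of $v$, then no infection can occur within distance $R$, so $\beta^{\mathtt I}$ does not affect $\xi_v$. If no infected node lies within distance $R+T$, then neither rate affects $\xi_v$. Summing over the remaining $O(F\Delta^R)$ or $O(n^{\mathtt I}\Delta^R)$ nodes proves (ii). ∎

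### A.2 Proof of Proposition 3.1

Put $s:=\sqrt{n\log(1/\eta)}$. Constants depend only on $\Delta,T,\Theta$.

**Part I (reduction to time $\tau$).** A source is still infected at $\tau$ with probability $(1-\beta^{\mathtt R})^\tau$. An initial frontier node is still a frontier node with probability at least $(q^\Delta(1-\beta^{\mathtt R}))^\tau$. By Lemma A.1(i), with probability at least $1-\eta/2$,
$$n_0^{\mathtt I}=O(n_\tau^{\mathtt I}+s),\qquad F_0=O(F_\tau+s).$$
It thus suffices to prove the bound with weights $n_\tau^{\mathtt I}$ and $F_\tau$, conditionally on $\mathbf y_\tau$.

**Part II (monotonicity).** We claim that for infection rates $\beta<\beta'$ in the allowed range,
$$m(\beta,\beta^{\mathtt R})-m(\beta',\beta^{\mathtt R})\ge(1-\beta)^{\Delta\sigma}F_\tau\,(\beta'-\beta).\tag{4}$$
Sample in advance the number of infection substeps for which each node will be infectious once infected. For each arc, sample uniform variables for the first, second, and later attempts along it. An attempt succeeds if its variable is below the infection rate.

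The delay of an arc is the index of its first successful attempt, or infinity if the tail recovers first. Infection times are shortest-path distances for these delays. Raising the rate cannot increase a delay, so the susceptible set at rate $\beta'$ is contained in the one at rate $\beta$.

Now let $v$ be a frontier node with infected neighbor $u$. Consider the event that the first $\sigma$ variables on every arc into $v$ are at least $\beta$, and that the first variable on $(u,v)$ is below $\beta'$. It has probability at least $(\beta'-\beta)(1-\beta)^{\Delta\sigma}$. On this event, $v$ stays susceptible at rate $\beta$ but not at rate $\beta'$. Summing over $v$ gives Eq. (4).

**Part III (estimation).** By Lemma A.1(i), with probability at least $1-\eta/2$, both $Z^{\mathtt I}$ and $Z^{\mathtt S}$ are within $O(s)$ of their conditional means. Moving a rate to the nearest grid point changes these means by $O(1)$.

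The derivative of $(1-\gamma)^\sigma$ is bounded away from zero on $\Theta$. Hence $n^{\mathtt I}_\tau|\hat\beta^{\mathtt R}-\beta^{\mathtt R}|=O(s)$. Lemma A.1(ii) then gives $|m(\beta,\hat\beta^{\mathtt R})-m(\beta,\beta^{\mathtt R})|=O(s)$ for all $\beta$. By Eq. (1), it follows that $|m(\hat\beta^{\mathtt I},\beta^{\mathtt R})-m(\boldsymbol\beta)|=O(s)$. Eq. (4) yields $F_\tau|\hat\beta^{\mathtt I}-\beta^{\mathtt I}|=O(s)$. ∎

### A.3 Proof of Lemma 4.1

Let $M'_U$ be $M_U$ without the product over infected nodes. In a recovery substep, the factor of an infected node $u$ has mean
$$(1-\beta^{\mathtt R})q^{d(u)}+\big(1-(1-\beta^{\mathtt R})q^{d(u)}\big)=1.$$
By independence, $P^{\mathtt R}M_U=M'_U$.

An infection substep preserves the recovered set. It leaves a susceptible set $U$ susceptible with probability $\prod_{u:\,y_u=\mathtt I}q^{d(u)}$. Thus $P^{\mathtt I}M'_U=M_U$.

It follows that $P^{\mathtt R}P^{\tau-1}M_U=M'_U$. After the first infection substep, there is no recovered node and the susceptible set is $S_1$. At that state, $M'_U=\mathbb I[U\subseteq S_1]$. ∎

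### A.4 Proof of Lemma 4.2

We compare the $(\mathbf x,\mathbf y)$ entries of the two matrices. Both vanish unless $\mathbf y$ arises from $\mathbf x$ by infecting a set $\mathcal J$ of susceptible nodes. Let $\mathcal I$ be the infected set of $\mathbf x$, and let $\omega>0$ be the probability that the substep from $\mathbf x$ infects no one.

A susceptible node with $d$ neighbors in $\mathcal I$ has infection odds $(1-q^d)/q^d=(1+b)^d-1$. Hence the probability that exactly the set $\mathcal J'$ becomes infected is $\omega\sum_{H'}b^{|H'|}$. Here $H'$ ranges over arc sets with all heads in $\mathcal I$ and with tail set $\mathcal J'$. The entry of $P^{\mathtt I}G_W$ is therefore
$$\omega\sum_{(H,H')}(-1)^{|D(H)|}\,b^{|H|+|H'|},\tag{5}$$
where the pairs satisfy:

- $H\in\mathcal A(W)$ and $D(H)\subseteq\mathcal J$;
- $W$ and all heads of $H$ lie in $\mathcal I\cup\mathcal J$;
- $H'$ has all heads in $\mathcal I$ and has tail set $\mathcal J\setminus D(H)$.

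**Case 1: $W\not\subseteq\mathcal I\cup\mathcal J$.** Both entries are zero.

**Case 2: $W\subseteq\mathcal I$.** A nonempty $H$ has a tail in $W$, so $H=\emptyset$. Then Eq. (5) equals $P^{\mathtt I}(\mathbf x,\mathbf y)$, as required.

**Case 3: $W\subseteq\mathcal I\cup\mathcal J$ and $W$ meets $\mathcal J$.** We must show that Eq. (5) vanishes. The union $H\cup H'$ has tail set $\mathcal J$. It is acyclic, because no arc leaves $\mathcal I$. Consequently, some node of $\mathcal J$ that is reachable from $W$ has all its outgoing arcs ending in $\mathcal I$. Let $v$ be the first such node in a fixed order. It depends only on $H\cup H'$.

The outgoing arcs of $v$ lie all in $H$ or all in $H'$. Move them to the other set. A path from $W$ to a node of $\mathcal J$ uses only arcs with heads in $\mathcal J$. Such arcs lie in $H$ and are not moved. Hence the new pair satisfies the three conditions. This map is an involution that preserves $H\cup H'$ and changes $|D(H)|$ by one, so the terms of Eq. (5) cancel. ∎

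### A.5 Proof of Theorem 4.3

Choose $z\in(1,2]$ with $(1-p_0)^{-z}\le2$. An edit $(U,\mathbf a,\mathbf a')$ is *active* at $\mathbf y$ if $\mathbf y_U=\mathbf a$. For a formal combination $X=\sum_Ec_EE$, define
$$|X|:=\sum_E|c_E|,\qquad\|X\|_z:=\max_{\mathbf y}\sum_{E\text{ active at }\mathbf y}|c_E|\,z^{\mathrm{size}(E)}.$$
We use three facts.

- **(F1)** $\|XX'\|_z\le\|X\|_z\|X'\|_z$. Indeed, $EE'$ is zero or an edit on the union of the supports. It is active at $\mathbf y$ exactly when $E$ is active at $\mathbf y$ and $E'$ is active at the edited snapshot.
- **(F2)** The terms of size greater than $k$ form an operator of sup-norm at most $z^{-k}\|X\|_z$.
- **(F3)** The terms of size at most $k$ have total absolute coefficient at most $3^k\|X\|_z$. Indeed, each is active at a uniformly random snapshot with probability at least $3^{-k}$.

**Part I: $\|G_W\|_z\le6^{|W|}$.** By Bernoulli's inequality,
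$$(1+bz)^{\Delta-1}\le(1+b)^{z(\Delta-1)}=(1-p)^{-z}\le2.$$
Since $\Delta\le2(\Delta-1)$, we also have $(1+bz)^\Delta\le4$.

Fix $\mathbf y$. Each $H$ with $E_H$ active at $\mathbf y$ arises from exactly one run of the following exploration. Initially the nodes of $W$ are reached. Repeatedly take the first reached, unprocessed node that is susceptible in $\mathbf y$. Choose its nonempty set of outgoing arcs, and mark their heads as reached.

Give each arc weight $bz$, multiplying weights within a set. At a node of $W$, the choices have total weight at most $(1+bz)^\Delta-1\le3$. At any other node, acyclicity forbids reversing the arc by which it was first reached. The choices there have total weight at most $(1+bz)^{\Delta-1}-1\le1$.

Dividing the weights at nodes of $W$ by 3 makes the exploration a sub-probability tree. Therefore $\sum_{H\text{ active}}(bz)^{|H|}\le3^{|W|}$. Since $E_H$ has size at most $|W|+|H|$, we get $\|G_W\|_z\le(3z)^{|W|}\le6^{|W|}$.

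**Part II: moving an edit through one substep.** Put $B_0:=10^4/(1-\gamma_0)$. Let $E=(U,\mathbf a,\mathbf a')$ have size $s$, and let $Q\in\{P^{\mathtt I},P^{\mathtt R}\}$. We claim that
$$EQ=QX\quad\text{for some }X\text{ with }\|X\|_z\le B_0^{\,s},\tag{6}$$
where each edit of size $s'$ in $X$ is supported within distance $s'$ of $U$.

*Recovery.* The operator $P^{\mathtt R}$ is a product of commuting single-node kernels $Q_u$. The inverse of $Q_u$ fixes the values at $\mathtt S$ and $\mathtt R$, and replaces $g(\mathtt I)$ by $(g(\mathtt I)-\beta^{\mathtt R}g(\mathtt R))/(1-\beta^{\mathtt R})$. Both $Q_u$ and $Q_u^{-1}$ are thus combinations of edits. With $Q_U:=\prod_{u\in U}Q_u$, take $X:=Q_U^{-1}EQ_U$. Then $EP^{\mathtt R}=P^{\mathtt R}X$, and (F1) gives $\|X\|_z\le(2z^3/(1-\gamma_0))^s$.

*Infection, the test.* In $\mathbb I[\mathbf y_U=\mathbf a]$, replace each $\mathbb I[y_u=\mathtt S]$ by $1-\mathbb I[y_u=\mathtt I]-\mathbb I[y_u=\mathtt R]$. This gives at most $3^s$ terms of the form $\pm\mathbb I[\mathbf y_{W'}\equiv\mathtt R]\,\mathbb I[\mathbf y_W\equiv\mathtt I]$, with $W,W'\subseteq U$ disjoint. Tests for $\mathtt R$ commute with $P^{\mathtt I}$. Lemma 4.2 and Part I therefore give
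$$\mathbb I[\mathbf y_U=\mathbf a]\,P^{\mathtt I}=P^{\mathtt I}X',\qquad\|X'\|_z\le18^s.$$

*Infection, the replacement.* Let $\mathbf x_U=\mathbf a$ and $\mathbf x':=\mathbf x^{U\leftarrow\mathbf a'}$. The outputs of the substep from $\mathbf x$ and from $\mathbf x'$ both have independent coordinates. We convert the first law into the second by a signed kernel $K_u$ at each node.

- If $u\in U$ and $a'_u\ne\mathtt S$, let $K_u$ overwrite any state at most $a'_u$ by $a'_u$. The output from $\mathbf x$ at $u$ is always at most $a'_u$, so this gives the required law. Here $\|K_u\|_z\le2$.
- At every other node, $x_u=x'_u$. Let $e_u$ be the number of infected neighbors of $u$ in $\mathbf x'$ minus that in $\mathbf x$. It depends only on $E$. Put
$$K_u:=\mathrm{Id}+(1-q^{e_u})\big((\{u\},\mathtt S,\mathtt I)-(\{u\},\mathtt S,\mathtt S)\big).$$
This multiplies the probability of $\mathtt S$ by $q^{e_u}$ and transfers the difference to $\mathtt I$, as required. Moreover, $\|K_u\|_z\le1+4(q^{-|e_u|}-1)\le q^{-4|e_u|}$.

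Let $X'':=\prod_uK_u$. Since $\sum_u|e_u|\le\Delta s$ and $q^{-\Delta}\le4$, we have $\|X''\|_z\le512^s$. Hence
$$EP^{\mathtt I}=\mathbb I[\mathbf y_U=\mathbf a]\,P^{\mathtt I}X''=P^{\mathtt I}X'X'',\qquad\|X'X''\|_z\le9216^s.$$
Every node in an edit of $X'$ is joined to $U$ inside the support of that edit. The edits of $X''$ lie within distance 1 of $U$. This proves Eq. (6) and the claim about supports.

**Part III: iteration.** Write $P^j=Q^{(1)}\cdots Q^{(2j)}$ as a product of substeps. Choose $A_1\ge2$ with $z^{A_1}\ge6eB_0$, and put $k_i:=A_1^i\log(2/\delta)$. We construct combinations $X_i$ of edits of size at most $k_i$, with $|X_i|\le6^{k_i}$. We start from $X_0:=\mathbb I[y_v=a]$.

Given $X_i$, Eq. (6) yields $X_iQ^{(i+1)}=Q^{(i+1)}\tilde X$ with $\|\tilde X\|_z\le(6B_0)^{k_i}$. Let $X_{i+1}$ consist of the terms of $\tilde X$ of size at most $k_{i+1}$. By (F3),
$$|X_{i+1}|\le3^{k_{i+1}}(6B_0)^{k_i}\le(3z)^{k_{i+1}}\le6^{k_{i+1}}.$$
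By (F2), the discarded part has operator norm at most $z^{-A_1k_i}(6B_0)^{k_i}\le e^{-k_i}$.

The substeps are contractions in the sup-norm, so telescoping gives
$$\|X_0P^j-P^jX_{2j}\|_{\infty\to\infty}\le\sum_{i\ge0}e^{-k_i}\le2e^{-k_0}=\delta.$$
The edits of $X_{2j}$ lie within distance $\sum_{i\le2j}k_i\le2k_{2j}$ of $v$, and $|X_{2j}|\le e^{2k_{2j}}$. With $A:=4A_1^2$, we have $2k_{2j}\le A^j\log(1/\delta)$. Take $X_{v,a,j}:=X_{2j}$. ∎

### A.6 Proof of Theorem 4.4

Put $\lambda:=\log(n|\mathcal F|/\eta)$. For a grid point $\boldsymbol\theta\in\Theta$, let $\Psi_{\boldsymbol\theta}(f):=\frac1n\sum_v\psi_v(\mathbf y_\tau)$, with the proxy built at rates $\boldsymbol\theta$. Choose $B\ge1$, $R\ge r$ and $\delta\ge0$ so that all these proxies have bound $B$, radius $R$ and bias $3\delta$. Write $L(f)=L(f;\mathbf Y)$. Suppressing $f$, we have
$$\begin{aligned}|\Psi_{\boldsymbol\theta}-L|\le{}&|\Psi_{\boldsymbol\theta}-\mathbb E_{\boldsymbol\beta}\Psi_{\boldsymbol\theta}|+|L-\mathbb E_{\boldsymbol\beta}L|\\&+|\mathbb E_{\boldsymbol\beta}[\Psi_{\boldsymbol\theta}-L]-\mathbb E_{\boldsymbol\theta}[\Psi_{\boldsymbol\theta}-L]|+|\mathbb E_{\boldsymbol\theta}[\Psi_{\boldsymbol\theta}-L]|.\end{aligned}$$

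There are $O(n^2|\mathcal F|)$ pairs $(\boldsymbol\theta,f)$. By Lemma A.1(i) and a union bound, with probability at least $1-\eta/2$, the first two terms are $O(B\Delta^R\sqrt{\lambda/n})$ for all pairs. We may therefore substitute $\boldsymbol\theta=\hat{\boldsymbol\beta}$.

By Lemma A.1(ii) and Proposition 3.1, with probability at least $1-\eta/2$, the third term is then $O(B\Delta^{2R}\sqrt{\lambda/n})$ for every $f$. The fourth term is at most $3\delta$. Since $\hat f$ minimizes $\Psi_{\hat{\boldsymbol\beta}}$, its regret is at most
$$2\max_f|\Psi_{\hat{\boldsymbol\beta}}(f)-L(f)|\le6\delta+O\big(B\Delta^{2R}\sqrt{\lambda/n}\big).$$

**Case (a).** Eq. (2) gives $\delta=0$ with constant $B$ and $R$.

**Case (b).** Eq. (3) gives $B\Delta^{2R}=O(\delta^{-\kappa})$, where $\kappa:=A^T(1+2\log\Delta)$. Take $\alpha:=1/(2+2\kappa)$ and $\delta:=\min\{1/2,(\lambda/n)^\alpha\}$. If $\delta<1/2$, both terms are $O((\lambda/n)^\alpha)$. Otherwise the claim holds because regret is at most 2. ∎

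### A.7 Proof of Theorem 4.5

The node averages of Eq. (3) are independent across cascades and bounded by $B=3(12/\varepsilon)^{A^\tau}$. Their mean is within $\varepsilon/4$ of the expected loss of $f$.

Put $\lambda:=\log(2|\mathcal F|/\eta)$. By Hoeffding's inequality, with probability at least $1-\eta$, all $|\mathcal F|$ empirical averages are within $B\sqrt{2\lambda/N}$ of their means. The excess loss of $\hat f$ is then at most $\varepsilon/2+2B\sqrt{2\lambda/N}$. This is at most $\varepsilon$ once $N\ge32B^2\lambda/\varepsilon^2$. Since $\varepsilon\le1/2$ and $\tau\ge1$, we have $32B^2/\varepsilon^2\le(1/\varepsilon)^{C^\tau}$ for a constant $C$ depending only on $A$. ∎

### A.8 Proof of Proposition 4.6

Each node's contribution to an expectation in Eqs. (1)–(3) involves a ball of constant radius and a constant timespan. It can be computed by enumeration in constant time. This handles Eqs. (1) and (2).

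For Eq. (3), we have $k=O(\log n)$. A nonzero product of edits is at least as large as each factor. Part III of Appendix A.5 therefore needs only arc sets on at most $k$ nodes. The exploration in Part I lists these in $2^{O(\Delta k)}$ steps, and the other expansions in Part II also have $2^{O(\Delta k)}$ terms. There are at most $2T$ substeps, so each $X_{v,a,j}$ is computed in polynomial time. ∎

### A.9 Proof of Theorem 5.1

Put $\zeta:=q/\beta^{\mathtt I}<1$ and $l:=2+\lceil\log(2nN)/\log(1/\zeta)\rceil$. For small $c$ and large $n$, we have $l\le n$. Use $\lfloor n/l\rfloor$ paths, each with nodes $1,\dots,l$. The remaining nodes are isolated and susceptible.

**Priors.** On one path, let state $j\in\{0,\dots,l-1\}$ mean that nodes $1,\dots,j$ are susceptible and the others are infected. An infection substep fixes state 0. It sends $j\ge1$ to $j-1$ with probability $\beta^{\mathtt I}$, and otherwise fixes $j$.

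Define $\nu_j:=(-\zeta)^{j-1}$ for $j\ge1$ and $\nu_0:=-\sum_{j\ge1}\nu_j<0$. For $1\le j\le l-2$,
$$(\nu P^{\mathtt I})_j=q\nu_j+\beta^{\mathtt I}\nu_{j+1}=0.$$
Since $\nu$ has total mass zero, $\|\nu P^{\mathtt I}\|_1=2q\zeta^{l-2}$.

The positive and negative parts of $\nu$ have the same mass, which is at least 1. Normalize them and use them independently on all paths to obtain $\mu_+$ and $\mu_-$. The observations are a randomized function of the state after the first infection substep. Hence their laws over all $N$ cascades have total variation distance at most $nN\zeta^{l-2}\le1/2$.

**Rules.** Initial states are odd under $\mu_+$ and even under $\mu_-$. If a path has $j$ susceptible nodes at time 1, then its initial state is $j$ or $j+1$, and parity decides which. Node $j+1$ can recognize itself as the first non-susceptible node from its own neighborhood. This gives exact 1-local rules $f^\pm$. Their predictions at node $j+1$ are 0 and 1 in some order.

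**Error.** Every real $a$ satisfies $a^2+(a-1)^2\ge1/2$. The two observation laws have a common part of mass at least $1/2$. The errors of any estimator under the two priors therefore sum to at least $\lfloor n/l\rfloor/(4n)\ge1/(8l)$. ∎

### A.10 Proof of Theorem 5.2

Take the complete graph on $n:=2\lfloor e^{\rho\tau/9}/2\rfloor$ nodes, with $q=e^{-\rho/n}$. Then $p\le\rho$. Asymptotic notation refers to $\tau\to\infty$ with $\rho$ fixed.

The number $Z_t$ of susceptible nodes satisfies $Z_{t+1}\sim\mathrm{Bin}(Z_t,e^{-\rho(1-Z_t/n)})$. Let $\mathbb E_j$ refer to a uniformly random initial susceptible set of size $j$, and put $\bar h(j):=\mathbb E_j\frac1n\sum_vh_v$. Then
$$\bar h(0)=0,\qquad\bar h(n/2)\ge1/2,\qquad0\le\bar h\le\tau+1.$$
Let $m:=\lceil n^{1/100}\rceil$ and $B:=e^m$.

**Claim.** *For large $\tau$, no function $g$ with $|g|\le B$ satisfies $|\mathbb E_jg(Z_\tau)-\bar h(j)|\le1/8$ for all $j$.*

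Suppose that $g$ does. Split the timespan into $t_*:=\lfloor(\log n)/(20\rho)\rfloor$ early steps and $\tau':=\tau-t_*\ge(8/\rho)\log n$ late steps. Put $G(j):=\mathbb E_jg(Z_{\tau'})$.

**Part I (the late steps give a low-degree polynomial).** Let $j\le n/2$. At each step, every susceptible node survives with probability at most $e^{-\rho/2}$, independently given the current state. A union bound over sets of $m+1$ nodes gives
$$\Pr\nolimits_j[Z_{\tau'}>m]\le(ne^{-\rho\tau'/2})^{m+1}\le n^{-3m}.$$
Interpolate $g$ on $\{0,\dots,m\}$ by $\tilde g(x)=\sum_{i\le m}a_i\binom xi$. Newton's formula gives $|a_i|\le2^iB$, so $\sum_i|a_i|\binom ni\le n^{2m}$ for large $n$. Thus $|G(j)-\mathbb E_j\tilde g(Z_{\tau'})|\le2n^{-m}$.

Fix a set $U$ of $i$ nodes, and sample a transmission coin for every arc and time. Let $U^*\supseteq U$ be the set of nodes from which a time-ordered chain of successful coins reaches $U$ within $\tau'$ steps. The set $U$ is susceptible at time $\tau'$ exactly when $U^*$ is initially susceptible. Writing $(x)_s$ for the falling factorial,
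$$\mathbb E_j\binom{Z_{\tau'}}i=\binom ni\,\mathbb E\,\frac{(j)_{|U^*|}}{(n)_{|U^*|}}.$$
The law of $U^*$ does not depend on $j$, and the ratio is at most $2^{-|U^*|}$. Drop the terms with $|U^*|>d:=\lceil3m\log_2n\rceil$. This changes $\mathbb E_j\tilde g(Z_{\tau'})$ by at most $n^{-m}$. We obtain a polynomial $\Pi$ of degree at most $d$ such that
$$|G(j)-\Pi(j/n)|\le3n^{-m}\quad\text{for all integers }0\le j\le n/2.\tag{7}$$

Let $\Lambda:=\max_{[0,1/2]}|\Pi|$. Markov's polynomial inequality [2] states that $\max|\Pi'|\le(2d^2/w)\max|\Pi|$ on an interval of length $w$. Hence $|\Pi'|\le4d^2\Lambda$ on $[0,1/2]$. Note that $d^2=O(n^{1/50}\log^2n)$.

**Part II (the early steps compress initial states).** The map $\Phi(s):=se^{-\rho(1-s)}$ is increasing and $e^\rho$-Lipschitz on $[0,1]$. Let $s_j$ be its $t_*$-th iterate at $j/n$. Since $e^{\rho t_*}\le n^{1/20}$, and since $\Phi(s)\le se^{-\rho/2}$ for $s\le1/2$,
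$$s_0=0,\qquad s_n=1,\qquad0\le s_{j+1}-s_j\le n^{-19/20},\qquad s_{n/2}\le n^{-1/40}.$$
By Hoeffding's inequality, $|Z_{t+1}/n-\Phi(Z_t/n)|\le n^{-1/4}$ except with probability $2e^{-2\sqrt n}$. So, except with probability $e^{-\sqrt n}$,
$$|Z_{t_*}/n-s_j|\le t_*\,n^{1/20-1/4}\le n^{-1/6}.$$

Now use $\mathbb E_jg(Z_\tau)=\mathbb E_jG(Z_{t_*})$, Eq. (7), and $Be^{-\sqrt n}=o(1)$. For every $j$ with $s_j\le1/2-n^{-1/6}$, we get
$$|\Pi(s_j)-\bar h(j)|\le\tfrac18+o(1)+O(d^2n^{-1/6}\Lambda).\tag{8}$$
Every point of $[0,1/2]$ is within $2n^{-1/6}$ of such an $s_j$. Therefore $\Lambda\le\tau+2+O(d^2n^{-1/6}\Lambda)$, which gives $\Lambda=O(\log n)$. Applying Eq. (8) at $j=0$ and $j=n/2$ yields
$$\tfrac12\le\bar h(n/2)-\bar h(0)\le\tfrac14+4d^2\Lambda n^{-1/40}+o(1)=\tfrac14+o(1).$$
This contradiction proves the claim.

**Part III (two priors).** Let $\bar P$ be the transition matrix from $Z_0$ to $Z_\tau$. The claim says that
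$$\min_{|g|\le B}\ \max_{\|\nu\|_1\le1}\nu(\bar h-\bar Pg)>1/8.$$
By the minimax theorem, some signed measure $\nu$ with $\|\nu\|_1\le1$ satisfies $\nu\bar h-B\|\nu\bar P\|_1>1/8$. Hence $\nu\bar h>1/8$ and $\|\nu\bar P\|_1\le(\tau+1)/B$.

The total mass of $\nu$ is then at most $(\tau+1)/B$ in absolute value. Subtract this mass at $j=0$, where $\bar h$ vanishes. The positive and negative parts of the result have equal mass, which is at most 1. Pad both at $j=0$ to obtain probability measures $\mu_\pm$.

With uniform placement of the sources, these priors satisfy $\mu_+\bar h-\mu_-\bar h>1/8$. Their snapshot laws have total variation distance at most $(\tau+1)/B$.

**Part IV (excess error).** For $N\le\exp(e^{\rho\tau/1000})$, the two laws of all observations have distance at most $N(\tau+1)/B=o(\tau^{-2})$. Let $f^\pm$ be the posterior mean hitting times of the first cascade. These take values in $[0,\tau+1]$, and we may clip any estimator $\hat h$ to the same range.

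The excess error of $\hat h$ under $\mu_\pm$ is $\mathbb E_\pm\|\hat h-f^\pm\|_2^2/n$. Changing measure and applying Jensen's inequality, the two excess errors sum to at least
$$\frac{\mathbb E_+\|f^+-f^-\|_2^2}{2n}-o(1)\ \ge\ \frac{(\mu_+\bar h-\mu_-\bar h)^2}{2}-o(1)\ \ge\ \frac1{128}-o(1).$$
One of them is therefore at least $1/300$ for large $\tau$. ∎
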